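# Bounded coefficients in dictionary learning: Lower bounds and approximation gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergent algorithms for $\ell_0$ dictionary learning often solve a modified model in which all coefficients are bounded by a large constant $M$. We study the worst-case cost of this modification for $m$ atoms in dimension $n$. First, let $n\le m=O(n)$ and fix $\varepsilon>0$. For certain integer data of polynomial size and an inverse polynomial penalty, approximating the original optimal value within a constant factor $1+\eta$ requires $M\ge 2^{2^{n^{1-\varepsilon}}}$. Here $\eta>0$ depends only on $\varepsilon$ and the bound on $m/n$. A doubly exponential $M$ is also sufficient for such data. Second, if $M$ is a fixed power of the ratio of signal energy to penalty, the optimal value can rise by a factor $n^{\Omega(1)}$, even when the bounded model receives a constant multiple of the atoms. Third, for $n\le m=O(n)$, fixed sufficiently large $M$ and small penalty, the worst factor is $\Theta(n)$. It occurs for data that are limits of $O(1)$-sparse representations. On the data of the first result, every method with sufficient decrease that starts from zero codes needs doubly exponentially many iterations to become nearly optimal.

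**Index Terms**—dictionary learning, sparse coding, non-convex optimization, lower bounds, border complexity

## 1 Introduction

Dictionary learning looks for a small collection of atoms in which each training signal has a short description. For signals $Y=[Y_1,\dots,Y_p]\in\mathbb R^{n\times p}$ and a penalty $\lambda>0$, the standard model is

$$\inf_{D,C}\ F(D,C):=\tfrac12\|Y-DC\|^2+\lambda\|C\|_0, \tag{1}$$

where $D\in\mathbb R^{n\times m}$ has unit columns and $C\in\mathbb R^{m\times p}$. We assume $m\ge n$ throughout.

### 1.1 Overview of the problem

Bao, Ji, Quan and Shen [1] developed alternating proximal methods whose whole sequence of iterates converges, building on K-SVD [2] and PALM [3]. Their analysis needs bounded iterates, so they replace (1) by

$$\min_{D,C}\ F(D,C)\quad\text{subject to}\quad \|C\|_\infty\le M. \tag{2}$$

They regard the constraint as harmless because $M$ may be as large as one likes. The same constraint is used in [4].

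Large coefficients can, however, buy sparsity. Consider the atoms $e_1$, $e_2$ and $e_1+e_2+\tau e_3$, before normalization. As $\tau\to0$, each of the signals $e_1,e_2,e_1+e_2$ is approximated by one atom. The signal $e_3$ is also represented, with coefficients of order $1/\tau$. A near-dependence among atoms thus acts as an additional atom.

### 1.2 Motivations and our contributions

For fixed $Y$ and $\lambda$, the value of (2) tends to that of (1) as $M\to\infty$. This does not say how to choose $M$, or what is lost with a practical choice. These questions limit any improvement of [1] toward global optimality, which its authors propose as future work. We prove three results, on three different families of data.

1. For $m=O(n)$, a constant-factor approximation $1+\eta$ can require $M\ge\lambda^{-2^{n^{1-\varepsilon}}}$, for every $\lambda$ below an inverse polynomial threshold (Theorem 3.3). For integer data, a doubly exponential bound always suffices (Proposition 3.4).
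2. Fix $K,h\ge1$. With $Km$ atoms and $M=(\|Y\|^2/\lambda)^h$, model (2) can still be worse by a factor $n^{1/(42Kh)}$ than model (1) with $m$ atoms (Corollary 3.6).
3. For $m=O(n)$, some data are limits of representations with $O(1)$ atoms per signal, while every exact representation with $m$ atoms uses $\Omega(n)$ per signal on average. For every fixed $M$ and all small $\lambda$, the loss is then $\Omega(n)$, the largest possible order (Theorem 3.7).

All three results are unconditional and allow arbitrary dictionaries and supports. They concern worst-case data and do not contradict the convergence theorems of [1].

## 2 Related Work

Diverging factors are well known in tensor approximation [5]. The work closest to ours is that of Le, Riccietti and Gribonval [6], [7]. They show that products of matrices with prescribed supports need not form a closed set, and they observe numerically that regularization can then increase the loss. In (1) the supports are free, so a lower bound must also exclude every other support pattern. We know of no earlier quantitative lower bound on the required $M$ or on the gap between (1) and (2). The hardness results of [8] concern computation rather than this gap. The approximation guarantees of [9] depend on a norm bound for the comparison codes.

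An exact sparse factorization is the same as a static linear data structure [10]. Allowing limits gives its border version; see [11] for a survey of border complexity. For tensors, the known results include non-additivity of border rank [12], an exponential upper bound on the order of approximation [13], and gaps between rank and border rank [14]. Our results address the corresponding questions for dictionaries.

The proofs borrow several ideas. Repeated squaring forces doubly exponential quantities in point configurations [15] and in Khachiyan's semidefinite programs [16]. A single chain of squarings can be broken cheaply in (1), so we arrange the squarings along Schnitger's depth-robust graphs [17]. Identifying subspaces by pigeonholing Vandermonde samples follows the uniqueness literature [19]. Theorem 3.5 uses counting over random instances, as in [20]. Theorem 3.7 combines expander codes [21], the observation that sparse matrices of low rank have few parameters [22], and a closure operation from proof complexity [23].

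## 3 Lower Bounds

### 3.1 Preliminaries on sparse factorizations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Angle brackets denote linear span. The optimal values of (1) and (2) are $\mathrm{OPT}_m$ and $\mathrm{OPT}_m(M)$. The latter is non-increasing in $m$ and $M$.

**Definition 3.1.** The *exact sparsity* $\sigma_m(Y)$ is the least $\|C\|_0$ among factorizations $Y=DC$ with $m$ atoms. The *border sparsity* $\underline\sigma_m(Y)$ is the least $L$ such that $Y$ is a limit of products $DC$ with $m$ atoms and $\|C\|_0\le L$.

Normalizing the atoms affects neither quantity, since their lengths can be absorbed into $C$.

**Lemma 3.2.**

(a) $\mathrm{OPT}_m\le\lambda\,\underline\sigma_m(Y)$.

(b) *For fixed $Y$ and finite $M$, we have $\mathrm{OPT}_m(M)\ge\lambda\,\sigma_m(Y)$ for all sufficiently small $\lambda$.*

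(c) *If $M\ge\|Y\|_\infty$, then $\mathrm{OPT}_m(M)\le n\,\mathrm{OPT}_m$.*

*Proof:* Part (a) is immediate. For (b), the pairs with $\|C\|_\infty\le M$ and $\|C\|_0<\sigma_m(Y)$ form a compact set. The residual does not vanish on this set, so it is bounded away from zero. For (c), signal $j$ always contributes at least $\min(\frac12\|Y_j\|^2,\lambda)$ to $F$. A dictionary containing the standard basis achieves at most $\min(\frac12\|Y_j\|^2,n\lambda)$ within the bound $M$. □

### 3.2 The size of the coefficient bound

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ and $\kappa\ge1$ there are constants $\eta,A,n_0>0$ with the following property. Whenever $n\ge n_0$ and $n\le m\le\kappa n$, there is $Y\in\mathbb Z^{n\times p}$ with $p,\|Y\|_\infty\le n^A$ such that, for every $0<\lambda\le n^{-A}$,*

$$F(D,C)\le(1+\eta)\,\mathrm{OPT}_m\quad\Longrightarrow\quad \|C\|_\infty\ge M_*:=\lambda^{-2^{n^{1-\varepsilon}}}.$$

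*In particular, $\mathrm{OPT}_m(M)\ge(1+\eta)\,\mathrm{OPT}_m$ for all $M<M_*$.*

*Proof:* see Appendix A. □

For the converse we use a theorem of Basu and Roy [24]. Consider $s$ equations and weak inequalities in $k$ real variables, given by integer polynomials of degree at most $d\ge2$ and bit size at most $\tau$. If the system is solvable, it has a solution of norm at most $2^{(\tau+\log s)d^{O(k)}}$.

**Proposition 3.4.** *Let $Y\ne0$ be an integer matrix, $0<\lambda\le\frac12$ and $0<\eta\le1$. Then $\mathrm{OPT}_m(M)\le(1+\eta)\mathrm{OPT}_m$ for some*

$$M\le\big(p\|Y\|/(\eta\lambda)\big)^{(2n)^{O(nm)}}.$$

*Proof:* A nonzero integer signal costs at least $\lambda$, so $\mathrm{OPT}_m\ge\lambda$. Choose $(D^*,C^*)$ with value at most $\mathrm{OPT}_m+\eta\lambda/2$. We may assume that the support $S_j$ of each code indexes independent atoms.

Let $\Gamma_j(D)$ be the Gram determinant of the atoms in $S_j$, and let $\Gamma'_j(D)$ be that of these atoms together with $Y_j$. Then $\Gamma'_j/\Gamma_j$ is the squared distance from $Y_j$ to their span. Put $k_0=\lceil p/(\eta\lambda)\rceil$ and $k_j=\lceil k_0\Gamma'_j(D^*)/\Gamma_j(D^*)\rceil\le k_0\|Y\|^2$. The system

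$$\|D_i\|^2=1,\qquad u\,\Gamma_j(D)\ge1,\qquad k_0\Gamma'_j(D)\le k_j\Gamma_j(D)\qquad(i\le m,\ j\le p)$$

is solvable. It has $nm+1$ variables, degree at most $2n+1$, and bit size $O(n\log(2n\|Y\|)+\log k_0)$. Hence it has a solution in which $u$ obeys a bound of the asserted form.

For this $D$, use least-squares codes on the sets $S_j$. The objective is at most $F(D^*,C^*)+p/(2k_0)\le\mathrm{OPT}_m+\eta\lambda$. Each Gram matrix has determinant at least $1/u$ and eigenvalues at most $n$. Each code therefore has squared norm at most $n^nu\|Y\|^2$. □

Thus, for $m=O(n)$, integer data of polynomial size and inverse polynomial $\lambda$, the worst-case $\log_2\log_2M$ needed for the factor $1+\eta$ lies between $n^{1-\varepsilon}$ and $O(n^2\log n)$.

### 3.3 Polynomial bounds and larger dictionaries

One might accept a larger approximation factor, or compensate for the bound with more atoms. The next theorem limits both remedies at once.

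**Theorem 3.5.** *Let $\ell\ge1$, $R\ge2$ and $q$ be integers with $4R^\ell\le n\le m\le q$. There is $Y\in\{0,\dots,q\}^{n\times p}$, $Y\neq 0$, with $p\le mn$ such that*

$$\mathrm{OPT}_{m'}(M)\ge\frac{R}{32\ell^2}\,\mathrm{OPT}_m$$

*whenever $0<\lambda\le1/(2\ell mn)$, $m'\ge m$, $M\ge1$ and*

$$(5\ell m'M)^{m'}<q^{\ell m/4}. \tag{3}$$

*Proof:* see Appendix B. □

**Corollary 3.6.** *Fix $K,h\ge1$. For all sufficiently large $n$ and all $m\ge n$, there is a nonzero $Y\in\{0,\dots,m\}^{n\times p}$ with $p\le mn$ such that, for $\lambda=m^{-3}$,*

$$\mathrm{OPT}_{m'}(M)\ge n^{1/(42Kh)}\,\mathrm{OPT}_m$$

*for all $m'\le Km$ and $M\le(\|Y\|^2/\lambda)^h$.*

*Proof:* Take $q=m$, $\ell=\lfloor40Kh\rfloor+1\le41Kh$ and $R=\lfloor(n/4)^{1/\ell}\rfloor$. Since $\|Y\|^2\le m^5$, it suffices to treat $m'=\lfloor Km\rfloor$ and $M=m^{8h}$. For large $n$ we have $5\ell m'\le m^2$. The left side of (3) is then at most $m^{10Khm}<m^{\ell m/4}$, and Theorem 3.5 applies. □

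### 3.4 The sharp gap for a fixed bound

In Theorem 3.5 some signals have long codes even in the unbounded model. The following example has uniformly short codes and attains the order in Lemma 3.2(c).

**Theorem 3.7.** *For every $\kappa\ge1$ there are constants $c,s,n_0>0$ with the following property. Whenever $n\ge n_0$ and $n\le m\le\kappa n$, there is $Y\in\mathbb Z^{n\times p}$ with $p\le2m$ such that:*

(a) *$Y$ is a limit of products $DC$ with $m$ atoms and at most $s$ nonzero entries in each column of $C$;*

(b) *$\sigma_m(Y)\ge cm^2$.*

*Consequently, for every finite $M$ and all $\lambda$ below a threshold depending on $Y$ and $M$,*

$$\mathrm{OPT}_m(M)\ge\frac{c}{2s}\,n\,\mathrm{OPT}_m.$$

*Proof:* see Appendix C. □

## 4 Consequences for Alternating Iterations

The convergence analysis in [1] rests on sufficient decrease, its condition (P1). For the plain model this implies

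$$F(D^k,C^k)-F(D^{k+1},C^{k+1})\ge\rho_1\|C^{k+1}-C^k\|^2 \tag{4}$$

with a constant $\rho_1>0$. The same inequality limits how fast the codes can grow, so removing the bound $M$ does not remove the obstruction.

**Corollary 4.1.** *Let $Y,\lambda,\eta,M_*$ be as in Theorem 3.3. Suppose a sequence with unit atoms satisfies (4), with $C^0=0$ and any $D^0$. If $F(D^k,C^k)\le(1+\eta)\mathrm{OPT}_m$, then*

$$k\ge 2\rho_1M_*^2/\|Y\|^2.$$

*Proof:* By Theorem 3.3, the Cauchy–Schwarz inequality and (4),

$$M_*^2\le\|C^k\|^2\le k\sum_{j<k}\|C^{j+1}-C^j\|^2\le\frac{k\|Y\|^2}{2\rho_1}.\qquad\square$$

**Remark 4.2.** The corollary holds for each realization of a randomized method satisfying (4). It allows arbitrary dictionary updates that do not increase $F$. For a start with $\|C^0\|_\infty\le M_*$, the same proof gives $k\ge\rho_1(M_*-\|C^0\|_\infty)^2/F(D^0,C^0)$.

**Remark 4.3.** Theorem 3.7 also applies to the constrained model of K-SVD. For every sparsity level $k_0$ with $s\le k_0<cm/2$, the infimum of the fitting error is zero. Under any finite coefficient bound its minimum is positive, by (b) and compactness.

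## 5 Summary and Future Work

The coefficient bound that secures convergence can change the optimal value substantially. For $m=O(n)$, it must be doubly exponential in the worst case to preserve that value up to a small constant factor, and a fixed bound can lose a factor $\Theta(n)$. A polynomial bound loses a polynomial factor even with a constant multiple of the atoms.

The examples rely on nearly dependent active atoms, and we make no claim about typical image data. The constant $\eta$ in Theorem 3.3 is small. It remains open whether doubly exponential coefficients are needed for every constant approximation factor, and whether the exponent in Corollary 3.6 must decay with $K$ and $h$.

## References

[1] C. Bao, H. Ji, Y. Quan, and Z. Shen, "Dictionary learning for sparse coding: Algorithms and convergence analysis," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2016.

[2] M. Aharon, M. Elad, and A. Bruckstein, "K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation," *IEEE Trans. Signal Process.*, 2006.

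[3] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, 2014.

[4] S. Ravishankar, R. R. Nadakuditi, and J. A. Fessler, "Efficient sum of outer products dictionary learning (SOUP-DIL) and its application to inverse problems," *IEEE Trans. Comput. Imaging*, 2017.

[5] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.*, 2008.

[6] Q.-T. Le, E. Riccietti, and R. Gribonval, "Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support," *SIAM J. Matrix Anal. Appl.*, 2023.

[7] Q.-T. Le, E. Riccietti, and R. Gribonval, "Does a sparse ReLU network training problem always admit an optimum?" arXiv:2306.02666.

[8] A. M. Tillmann, "On the computational intractability of exact and approximate dictionary learning," *IEEE Signal Process. Lett.*, 2015.

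[9] A. Bhaskara and W. M. Tai, "Approximate guarantees for dictionary learning," in *COLT*, 2019.

[10] Z. Dvir, A. Golovnev, and O. Weinstein, "Static data structure lower bounds imply rigidity," in *STOC*, 2019.

[11] P. Dutta and V. Lysikov, "Recent advances in debordering methods," arXiv:2510.13049.

[12] A. Schönhage, "Partial and total matrix multiplication," *SIAM J. Comput.*, 1981.

[13] T. Lehmkuhl and T. Lickteig, "On the order of approximation in approximative triadic decompositions of tensors," *Theoret. Comput. Sci.*, 1989.

[14] J. Zuiddam, "A note on the gap between rank and border rank," arXiv:1504.05597.

[15] J. E. Goodman, R. Pollack, and B. Sturmfels, "The intrinsic spread of a configuration in $\mathbb R^d$," *J. Amer. Math. Soc.*, 1990.

[16] G. Pataki and A. Touzov, "How do exponential size solutions arise in semidefinite programming?" *SIAM J. Optim.*, 2024.

[17] G. Schnitger, "On depth-reduction and grates," in *FOCS*, 1983.

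[18] J. Blocki, M. Cinkoske, S. Lee, and J. Y. Son, "On explicit constructions of extremely depth robust graphs," arXiv:2110.04190.

[19] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," arXiv:1606.06997.

[20] P. B. Miltersen, "The bit probe complexity measure revisited," in *STACS*, 1993.

[21] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

[22] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," *IEEE Trans. Inf. Theory*, 2018.

[23] M. Alekhnovich, E. A. Hirsch, and D. Itsykson, "Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas," *J. Autom. Reason.*, 2005.

[24] S. Basu and M.-F. Roy, "Bounding the radii of balls meeting every connected component of semi-algebraic sets," *J. Symbolic Comput.*, 2010.

## Appendix A: Proof of Theorem 3.3

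We first build a system of subspace constraints that squares an angle along each edge of a graph. We then encode it in training data, so that every nearly optimal dictionary satisfies most of the constraints.

**Theorem A.1** (Schnitger [17]; see also [18]). *For every $\varepsilon'\in(0,1)$ there are $\Delta,\gamma>0$ such that, for every large $k$, some directed acyclic graph on $k$ vertices has all degrees at most $\Delta$ and retains a directed path of at least $k^{1-\varepsilon'}$ edges after the deletion of any set of at most $\gamma k$ vertices.*

Sizes between those of the original construction are obtained by adding isolated vertices.

### The constraint system

**Definition A.2.** Let $\delta<1$. A family of vectors *$\delta$-spans* a subspace $V$ if it has exactly $\dim V$ members and every unit vector of $V$ is within $\delta$ of its span.

Such a family is independent. Since the two subspaces have equal dimension, every unit vector in its span is also within $\delta$ of $V$. We write a constraint of this kind as $\{z,\dots\}\sim V$ and call $\delta$ its accuracy.

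A *hinge* $(z,z';e,f)$ consists of unknown vectors $z,z'$, distinct coordinate vectors $e,f$, and the constraints

$$\{z\}\sim\langle e\rangle,\qquad \{z'\}\sim\langle e\rangle,\qquad \{z,z'\}\sim\langle e,f\rangle.$$

Its *opening* is $\sin\angle(z,z')$, which is at most $2\delta$.

A *link* from a hinge $(z,z';e,f)$ to a hinge $(y,y';\bar e,\bar f)$ uses an unknown $q$, a coordinate vector $g$ and a number $\omega\in\{0,1\}$. The five coordinate vectors must be distinct. Its constraints are

$$\{q\}\sim\langle\omega e+\bar e\rangle,\qquad \{z,y,q\}\sim\langle e,\bar e,g\rangle,\qquad \{z',y',q\}\sim\langle e,\bar e,g-f\rangle.$$

**Lemma A.3.** *There is an absolute $\delta_0>0$ such that, if two hinges and a link between them hold with accuracy $\delta\le\delta_0$, then the openings $x$ of the first and $\bar x$ of the second satisfy*

$$\bar x\le x\,\sin\angle(q,y).$$

*Proof:* All implied constants are absolute. Rescale the unknowns so that $z=e+O(\delta)$ and $y=\bar e+O(\delta)$ are unit vectors, $q=\omega e+\bar e+O(\delta)$, and

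$$z'=z+t\varphi,\qquad y'=y+\bar t\bar\varphi,$$

with unit vectors $\varphi\perp z$ and $\bar\varphi\perp y$. Then $|t|\le2x$ and $\bar x\le|\bar t|$. The vector $\varphi$ is within $\delta$ of $\langle e,f\rangle$ and is orthogonal to $z$. After a choice of sign, $\varphi=f+O(\delta)$. Likewise $\bar\varphi=\bar f+O(\delta)$.

Write $q=\alpha z+\beta y+r$ with $r\perp z,y$. Then $\beta=1+O(\delta)$. The constraint on $\{z,y,q\}$ gives $r=\rho(g+O(\delta))$ for a scalar $\rho$. With $S=|\rho|+|\alpha t|+|\beta\bar t|$, we obtain

$$q-\alpha z'-\beta y'=\rho g-\alpha tf-\beta\bar t\bar f+O(\delta S).$$

By the constraint on $\{z',y',q\}$, this vector is within $O(\delta S)$ of $\langle e,\bar e,g-f\rangle$. Both $g+f$ and $\bar f$ are orthogonal to that space. Hence

$$|\rho-\alpha t|=O(\delta S),\qquad |\beta\bar t|=O(\delta S).$$

It follows that $S\le2|\alpha t|+O(\delta S)$, so $S=O(|\alpha t|)$ and $\bar x=O(\delta|\alpha|x)$.

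Finally, $\operatorname{dist}(q,\langle y\rangle)\ge|\alpha|\operatorname{dist}(z,\langle y\rangle)\ge|\alpha|/2$ and $\|q\|\le2$. Thus $|\alpha|\le4\sin\angle(q,y)$, and the claim follows for small $\delta_0$. □

Take the graph of Theorem A.1 with $\varepsilon'=\varepsilon/2$ and $k=\lfloor(n-2)/(6+15\Delta)\rfloor$. Give each vertex $v$ its own hinge $(z_v,z_v';e_v,f_v)$. For each edge $a=(u,v)$, introduce a new hinge $(z_a,z_a';e_a,f_a)$, new unknowns $q_1,q_2,q_3$ and new coordinate vectors $g_1,g_2,g_3$. Impose:

- the auxiliary hinge $(z_v,q_3;e_v,e_u)$;
- a link from hinge $u$ to hinge $a$, using $q_1,g_1$ and $\omega=1$;
- a link from hinge $a$ to the auxiliary hinge, using $q_2,g_2$ and $\omega=1$;
- a link from hinge $u$ to hinge $v$, using $q_3,g_3$ and $\omega=0$.

Repeated constraints are listed once. Vertex $v$ *owns* the constraints of its hinge and of its incoming edges.

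Suppose that the constraints owned by $u$ and $v$ hold with accuracy at most $\delta_0$, and let $x_u,x_a,x_v$ be the openings. The first two links give $\sin\angle(q_3,z_v)\le x_a\le x_u$. The third then gives

$$x_v\le x_u^2. \tag{5}$$

**Lemma A.4.** *The whole system has bounded solutions of arbitrarily small accuracy.*

*Proof:* Number the vertices $1,\dots,k$ in topological order. For $\tau\to0$, put $t_v=\tau^{5^v}$, $z_v=e_v$ and $z'_v=e_v+t_vf_v$. For an edge $a=(u,v)$, write $t=t_u$ and set

$$z_a=e_a,\qquad z_a'=e_a+\tau tf_a,\qquad q_1=e_u+e_a+tg_1,$$

$$q_2=e_a+e_v+\tau tg_2,\qquad q_3=e_v+\tau^2te_u+\tau^2t^2g_3.$$

The constraints on one or two unknowns hold in the limit. The first triple constraint of each link holds exactly. Since $t_v\le t^5\le\tau^3t^2$, the remaining constraints follow from

$$\begin{aligned}
q_1-z_u'-z_a'&=t\,(g_1-f_u+O(\tau)),\\
q_2-z_a'-q_3&=\tau t\,(g_2-f_a+O(\tau)),\\
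q_3-\tau^2tz_u'-z_v'&=\tau^2t^2\,(g_3-f_u+O(\tau)).\qquad\square
\end{aligned}$$

The system has $N\le(2+5\Delta)k$ unknowns in a space $Z=\mathbb R^N$. Relabel them $z_1,\dots,z_N$ and write the constraints as $\{z_i\}_{i\in I}\sim V_I$ for $I\in\mathcal I$. Each $I$ has at most three elements, and each $V_I$ involves at most four coordinates. Every unknown and every coordinate occurs in $O(\Delta)$ constraints.

### The training data

Since $3N+2\le n$, we can place $Z$, further coordinate vectors $b_i,b_i'$ for $i\le N$, and one more coordinate plane on disjoint coordinates of $\mathbb R^n$. Define $m$ *anchor lines* as follows. The first $3N$ are spanned by the vectors $b_i$, $b_i'$ and $b_i+b_i'$. The others are spanned by $(1,j)$, $1\le j\le m-3N$, in the extra plane. The sine of the angle between distinct anchor lines is at least $1/(2m^2)$.

There is one group of signals for each anchor line and one for each subspace

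$$W_I=V_I\oplus\langle b_i,b_i':i\in I\rangle,\qquad I\in\mathcal I.$$

Each of these spaces has dimension $d\le9$ and an evident orthogonal integer basis $w_0,\dots,w_{d-1}$, with entries at most $m$ in absolute value. Its group consists of the $T=m^{10}$ signals

$$w_0+jw_1+\dots+j^{d-1}w_{d-1},\qquad j=1,\dots,T.$$

Let $L=\Theta(m)$ be the sum of the dimensions of all groups. Both $p$ and $\|Y\|_\infty$ are polynomial in $n$. By Cramer's rule for integer Vandermonde matrices, there is $\Lambda=m^{O(1)}$ such that any $d$ signals of a group express every unit vector of its space with coefficients of $\ell_1$ norm at most $\Lambda$.

To bound the optimum, take the atoms $b_i$, $b_i'$ and $b_i+b_i'+\tau z_i$, with $z_i$ from Lemma A.4, together with one atom on each remaining anchor line. As $\tau\to0$, each anchor line is the limit of the span of one atom, and each $W_I$ is the limit of the span of $3|I|$ atoms. Therefore

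$$\mathrm{OPT}_m\le\lambda TL. \tag{6}$$

### Nearly optimal pairs

Let $F(D,C)\le(1+\eta)\mathrm{OPT}_m$, where $\eta\le1$ will be fixed below. Put $\delta=4\Lambda\sqrt{\lambda TL}$. By (6),

$$\|Y-DC\|\le\frac{\delta}{2\Lambda},\qquad \|C\|_0\le(1+\eta)TL.$$

Choose $A$ large enough that the size bounds in the theorem hold and that $\lambda\le n^{-A}$ implies

$$2\delta\le\lambda^{1/4}\le\min(m^{-3},\delta_0),\qquad 4\Lambda\le\lambda^{-1/4}. \tag{7}$$

**Step 1: Most groups use a smallest possible set of atoms.** Consider a group of dimension $d$. Suppose that a set $S$ of atoms contains the supports of the codes of $d$ of its signals. Then:

(∗) Every unit vector of the group's space is within $\delta/2$ of a combination of the atoms in $S$ whose coefficients are at most $\Lambda\|C\|_\infty$ in absolute value.

This forces $|S|\ge d$. Call the group *tight* if such a set exists with $|S|=d$, and fix one. It $(\delta/2)$-spans the group's space.

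There are at most $(m+1)^9$ supports of size at most nine. Hence all but $9(m+1)^9$ signals of a group use at least $d$ atoms, and at least $d+1$ atoms if the group is not tight. If $\nu$ groups are not tight, then

$$\big(T-9(m+1)^9\big)(L+\nu)\le(1+\eta)TL.$$

Thus $\nu\le2\eta L$ for large $n$.

**Step 2: Most of these sets are the intended ones.** Call the atom fixed for a tight anchor line *anchored* to that line. By (7) and the separation of the lines, distinct lines have distinct anchored atoms. There are exactly $m$ lines and $m$ atoms, so at most $\nu$ atoms are unanchored.

Call $I\in\mathcal I$ *good* if the group of $W_I$ is tight and its set $S_I$ contains only anchored atoms. Every atom in $S_I$ is within $\delta/2$ of $W_I$, which involves at most ten coordinates. The atom therefore has magnitude at least $1/4$ in one of them. A unit vector has at most sixteen such coordinates, and each coordinate occurs in $O(\Delta)$ of the spaces $W_I$. Hence an atom belongs to $O(\Delta)$ of the sets $S_I$, and only $O(\Delta\nu)$ constraints are not good.

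Now let $I$ be good. All anchor lines are orthogonal to $W_I$, except the $3|I|$ lines indexed by $i\in I$. Since $|S_I|=3|I|$, the set $S_I$ consists precisely of the atoms anchored to those lines.

**Step 3: The atoms yield a solution of all good constraints.** Let $\hat b_i$ and $\hat b_i'$ be the atoms anchored to $\langle b_i\rangle$ and $\langle b_i'\rangle$, with signs chosen so that they are within $\delta$ of $b_i$ and $b_i'$. If an anchored atom is missing, use the coordinate vector itself.

Let $\Phi$ be the linear map that sends $b_i\mapsto\hat b_i$ and $b_i'\mapsto\hat b_i'$ and fixes all other coordinate vectors. Then $\|\Phi-\mathrm{Id}\|_2\le\sqrt n\,\delta\le\frac12$. With $P_Z$ the orthogonal projection onto $Z$, put $\pi=P_Z\Phi^{-1}$. This map fixes $Z$, annihilates every $\hat b_i$ and $\hat b_i'$, and satisfies $\|\pi\|_2\le2$.

Whenever $\langle b_i+b_i'\rangle$ has an anchored atom, define $z_i$ to be its image under $\pi$. Then $\|z_i\|\le2$. For good $I$, apply $\pi$ to (∗). Every unit vector of $V_I$ is then within $\delta$ of a combination of $\{z_i\}_{i\in I}$ with coefficients at most $\Lambda\|C\|_\infty$. In particular, every good constraint holds with accuracy $\delta$.

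**Step 4: A long chain of squarings survives.** Delete each vertex that owns a constraint which is not good. This removes $O(\Delta\eta L)$ vertices. Since $L=O(k)$, we can fix $\eta=\eta(\varepsilon,\kappa)>0$ so that at most $\gamma k$ vertices are removed. By Theorem A.1, a path with $\ell\ge k^{1-\varepsilon/2}$ edges remains.

Let $(z,z';e,f)$ be the hinge of its last vertex and let $x$ be its opening. By (5),

$$x\le(2\delta)^{2^\ell}.$$

Step 3 gives $\|f-\xi z-\xi'z'\|\le\delta$ with $|\xi'|\le\Lambda\|C\|_\infty$. Also $\operatorname{dist}(f,\langle z\rangle)\ge1-\delta$, because $z$ $\delta$-spans $\langle e\rangle$. Hence

$$\tfrac12\le1-2\delta\le|\xi'|\,\|z'\|\,x\le2\Lambda\|C\|_\infty\,x.$$

By (7), $\|C\|_\infty\ge\lambda^{-(2^\ell-1)/4}$. Since $\ell=\Omega(n^{1-\varepsilon/2})$, this is at least $M_*$ for large $n$. □

## Appendix B: Proof of Theorem 3.5

Put $N=\lceil m/2\rceil$. The hypotheses give $N\ge\max(\ell,4)$. Reserve disjoint coordinate blocks of sizes $R,R^2,\dots,R^\ell$, whose total size is at most $n/2$.

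For $b=1,\dots,\ell$, draw $G_b\in\{1,\dots,q\}^{R^b\times N}$ uniformly at random. Its columns, placed in block $b$ and padded with zeros, are the signals of *level* $b$. The matrix $Y$ contains $R^{\ell-b}$ copies of level $b$. Thus $p\le2NR^{\ell-1}\le mn$.

**Lemma B.1.** *For every outcome, $\underline\sigma_m(Y)\le2\ell NR^{\ell-1}$.*

*Proof:* We construct $E_b\in\mathbb R^{R^b\times m}$ and $Q_b\in\mathbb R^{m\times N}$ inductively, with

$$E_aQ_b=0\quad(a<b),\qquad E_bQ_b=G_b.$$

The stack of $E_1,\dots,E_{b-1}$ has rank $r\le R+\dots+R^{b-1}\le m/2$. Choose a basis among its columns and express each other column in this basis. This gives $m-r\ge N$ independent kernel vectors, each with at most $r+1\le2R^{b-1}$ nonzero entries. Use $N$ of them as the columns of $Q_b$. Since $Q_b$ has full column rank, $E_b$ exists.

Let $D$ have $\tau^bE_b$ in block $b$ and zeros elsewhere, and encode level $b$ by $\tau^{-b}Q_b$. Block $a$ of the product is $\tau^{a-b}E_aQ_b$. It vanishes for $a<b$, equals $G_b$ for $a=b$, and tends to zero with $\tau$ for $a>b$. Each level, with all its copies, uses at most $2NR^{\ell-1}$ coefficients. □

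We next show that bounded coefficients cannot serve all levels with the same atoms. For matrices $C^{(1)},\dots,C^{(b)}\in\mathbb R^{m'\times N}$, let $\mathcal S_b$ be the set of rows $y\in\{1,\dots,q\}^N$ that have a *witness* $x\in[-1,1]^{m'}$ satisfying

$$\|xC^{(a)}\|_\infty\le\frac1{4\ell}\quad(a<b),\qquad \|xC^{(b)}-y\|_\infty\le\frac1{4\ell}. \tag{8}$$

**Lemma B.2.** *If $M\ge1$ and $\|C^{(b)}\|_\infty\le M$ for all $b$, then $\prod_{b=1}^\ell|\mathcal S_b|\le(5\ell m'M)^{m'}$.*

*Proof:* Fix a witness $x_b(y)$ for each $y\in\mathcal S_b$. Map a tuple $(y_1,\dots,y_\ell)$ to $x=\sum_bx_b(y_b)\in[-\ell,\ell]^{m'}$.

Suppose two tuples first differ at $b$, and let $x,x'$ be their images. The earlier witnesses cancel in $x-x'$. By (8), $(x-x')C^{(b)}$ differs from the nonzero integer row $y_b-y_b'$ by at most $\frac12$ in each entry. Hence $\|x-x'\|_\infty\ge1/(2m'M)$. The cube contains at most $(4\ell m'M+1)^{m'}$ points with this separation. □

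Put $Q=q^{\ell/4}$. Call $(m',C^{(1)},\dots,C^{(b)})$ *admissible* if:

- $m\le m'\le Q/(5\ell)$;
- all entries are multiples of $1/(8\ell m')$ of magnitude at most $Q/(5\ell m')$;
- the matrices have at most $NR^b/(8\ell)$ nonzero entries in total.

We may assume $Q\ge5$, since otherwise (3) cannot hold. For given $m'$, an entry has at most $Q^2$ possible positions and $4Q$ possible values. The number of admissible tuples of length $b$ is therefore at most

$$Q\,(Q^4)^{NR^b/(8\ell)}=q^{\ell/4+NR^b/8}\le q^{NR^b/4}.$$

For a fixed tuple with $|\mathcal S_b|<q^{N/2}$, the probability that all $R^b$ rows of $G_b$ lie in $\mathcal S_b$ is at most $q^{-NR^b/2}$. Since $\sum_bq^{-NR^b/4}\le\ell q^{-2}<1$, we can fix an outcome with the following property:

(∗∗) For every $b$ and every admissible tuple of length $b$, if all rows of $G_b$ lie in $\mathcal S_b$, then $|\mathcal S_b|\ge q^{N/2}$.

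Suppose that the theorem fails for this $Y$ and some permitted $\lambda,m',M$. By Lemmas 3.2(a) and B.1, some pair with $m'$ atoms and $\|C\|_\infty\le M$ has $F(D,C)\le\lambda NR^\ell/(16\ell)$. The bound on $\lambda$ then gives

$$\|C\|_0\le\frac{NR^\ell}{16\ell},\qquad \|Y-DC\|\le\frac1{8\ell}.$$

For each level $b$, take the code matrix of its sparsest copy. It has at most $NR^b/(16\ell)$ nonzero entries. Round these toward zero to multiples of $1/(8\ell m')$, and call the result $C^{(b)}$. Since $m'\ge m$, condition (3) gives $5\ell m'M<Q$. Every initial segment of these matrices is therefore admissible.

The entries of $D$ lie in $[-1,1]$, so rounding changes each entry of the product by at most $1/(8\ell)$. The rows of $D$ in block $b$ are thus witnesses for the rows of $G_b$. By (∗∗) and Lemma B.2,

$$q^{\ell m/4}\le\prod_b|\mathcal S_b|\le(5\ell m'M)^{m'},$$

which contradicts (3). □

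## Appendix C: Proof of Theorem 3.7

We use the standard existence of unbalanced expanders by random choice; see [21]. There are constants $d,d',\alpha>0$, depending only on $\kappa$, such that for large $n$ some bipartite graph has:

- $m$ left vertices, each of degree $d$;
- at most $n/2$ right vertices, called *checks*, each of degree at most $d'$;
- $|\mathcal N(X)|\ge\frac34d|X|$ for every left set $X$ with $|X|\le\alpha m$, where $\mathcal N(X)$ is its neighborhood.

The bound on the right degrees can be enforced by starting with $\lfloor n/4\rfloor$ checks and splitting those of large degree. Splitting preserves expansion.

Let $H$ be the adjacency matrix, with one row per check, and let $k=\operatorname{rank}H\le n/2$. Put

$$V=\{x\in\mathbb R^m:xH^\top=0\},\qquad r=\dim V=m-k,\qquad n'=n-k\ge\frac m{2\kappa}.$$

Expansion shows that every nonempty set of at most $\alpha m$ left vertices meets some check exactly once. Hence every nonzero vector of $V$ has more than $\alpha m$ nonzero entries. Fix

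$$\zeta=\min\Big\{\frac\alpha6,\ \frac1{4\kappa(d+d'+1)}\Big\}.$$

**Lemma C.1.** *Every left set $J_0$ with $|J_0|\le\zeta m$ is contained in a set $J$ with $|J|\le5\zeta m$ and the following property. For every nonempty $X$ disjoint from $J$ with $|X|\le\zeta m$, some check meets $X$ exactly once and misses $J$.*

*Proof:* Choose $B$ of maximum size subject to $|B|\le5\zeta m$ and $|\mathcal N(B)\setminus\mathcal N(J_0)|\le d|B|/2$. Expansion gives $\frac34d|B|-d|J_0|\le\frac12d|B|$, so $|B|\le4\zeta m$. Put $J=J_0\cup B$.

By maximality, $B\cup X$ violates the second condition. Therefore $|\mathcal N(X)\setminus\mathcal N(J)|>d|X|/2$. Only $d|X|$ edges leave $X$, so one of these checks meets $X$ exactly once. □

Let $V^{n'}$ be the space of $n'\times m$ matrices with rows in $V$. Call $G\in V^{n'}$ *compressible* if its rows lie in the row space of some $C'\in\mathbb R^{m\times m}$ with $\operatorname{rank}C'\le r$ and $\|C'\|_0\le\zeta^2m^2$.

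**Lemma C.2.** *The compressible matrices lie in a semi-algebraic set of dimension less than $\dim V^{n'}=n'r$.*

*Proof:* Let $G$ be compressible through $C'$. At most $\zeta m$ columns of $C'$ have more than $\zeta m$ nonzero entries. Apply Lemma C.1 to this set of columns, and use a bar to denote deletion of the coordinates in $J$. Since $|J|\le\alpha m$, the map $V\to\bar V$ is injective.

Let $P$ be the submatrix of $\bar C'$ formed by the rows with at most $\zeta m$ nonzero entries. At most $\zeta m$ rows are omitted. Every row and every column of $P$ has at most $\zeta m$ nonzero entries. Let $U_0\subseteq U$ be the row spaces of $P$ and $\bar C'$, and put

$$W_0=U_0\cap\bar V,\qquad W=U\cap\bar V,\qquad t=r-\dim W.$$

The rows of $\bar G$ lie in $W$, and $\dim(W/W_0)\le\dim(U/U_0)\le\zeta m$.

We claim that $t\ge1$. Otherwise $U=\bar V$, because $\dim U\le r$. Then $\dim U_0\ge r-\zeta m>0$, so $P$ has a nonzero row in $\bar V$. This row lifts to a nonzero vector of $V$ with at most $6\zeta m\le\alpha m$ nonzero entries, which is impossible.

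We now count parameters. Fix $J$, the size and support pattern of $P$, and the dimensions of $W_0$ and $W$. There are finitely many such choices.

Let $H'$ consist of the rows of $\bar H$ belonging to checks that miss $J$, and put $S=PH'^\top$. These checks annihilate $\bar V$, so

$$\operatorname{rank}S\le\dim U-\dim W\le t.$$

The matrix $S$ is supported on a fixed pattern with at most $d\zeta m$ entries per row and $d'\zeta m$ per column. A matrix of rank $j$ is a rational function of the $j$ rows and $j$ columns through any nonsingular $j\times j$ submatrix. Thus $S$ ranges over a semi-algebraic set of dimension at most $t(d+d')\zeta m$.

By Lemma C.1, applied to each row, the linear map $P\mapsto PH'^\top$ is injective on matrices with the fixed support pattern. The same dimension bound therefore holds for $P$.

The matrix $P$ determines $W_0$. The space $W/W_0$ has dimension at most $\zeta m$ and codimension $t$ in $\bar V/W_0$, so choosing $W$ takes at most $t\zeta m$ further parameters. Choosing the rows of $\bar G$ in $W$ takes $n'(r-t)$ parameters, and $\bar G$ determines $G$. The total is at most

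$$n'r-t\big(n'-(d+d'+1)\zeta m\big)<n'r.\qquad\square$$

By Lemma C.2, some nonzero polynomial on $V^{n'}$ vanishes on all compressible matrices. The space $V^{n'}$ is rational, so this polynomial cannot vanish on all its integer points. Choose an integer $G\in V^{n'}$ that is not compressible, and set

$$Y=\begin{pmatrix}G&0\\0&I_k\end{pmatrix}\in\mathbb Z^{n\times(m+k)}.$$

**Part (a).** Let $H_0$ consist of $k$ independent rows of $H$, and choose $E$ with $EH_0^\top=I_k$. Since $GH_0^\top=0$,

$$\begin{pmatrix}G\\ \tau E\end{pmatrix}\begin{pmatrix}I_m&\tau^{-1}H_0^\top\end{pmatrix}=\begin{pmatrix}G&0\\ \tau E&I_k\end{pmatrix}\longrightarrow Y\qquad(\tau\to0).$$

Each code has at most $s=d'$ nonzero entries.

**Part (b).** Suppose $Y=DC$ with $m$ atoms, and let $C'$ consist of the first $m$ columns of $C$. The row space of $C$ has dimension at most $m$ and contains $\{0\}\times\mathbb R^k$. Its projection onto the first $m$ coordinates is the row space of $C'$. This projection has dimension at most $m-k=r$ and contains the rows of $G$. Since $G$ is not compressible, $\|C\|_0\ge\|C'\|_0>\zeta^2m^2$. This proves (b) with $c=\zeta^2$.

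Finally, Lemma 3.2 gives $\mathrm{OPT}_m\le2sm\lambda$, and $\mathrm{OPT}_m(M)\ge cm^2\lambda$ for all small $\lambda$. Since $m\ge n$, the last assertion of the theorem follows. □
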